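# Regular, menu consistent model ambiguity is transport plus reweighting, with consequences for the 1/N investment strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 1/N investment strategy is known to be optimal under high ambiguity when ambiguity is measured by the Kantorovich metric. We ask which other measures are open to a rational investor. A distance between bounded loss distributions is *menu consistent* if, whenever one of two models is extended to a further asset, the other can be extended at arbitrarily small extra distance. It is *regular* if it is lower semicontinuous, monotone under 1-Lipschitz payoffs on single assets, and stable under small cross-holdings.

We prove that the regular, menu consistent distances are exactly the minimal costs of displacing and reweighting scenarios, for an explicit class of costs that do not depend on the prior. No convexity, triangle inequality or additivity is assumed. If such a distance also separates models and is proportional to the currency unit, it is a pure transport distance. If it moreover treats assets symmetrically and yields a finite, positive ambiguity premium, then robust portfolios converge to 1/N, unless the premium is constant near 1/N. If instead it is independent of the currency unit, it is an information divergence, and no portfolio is the limit for all priors.

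*JEL classification:* C44, D81, G11

*Keywords:* Model uncertainty, Ambiguity sets, Optimal transport, Naive diversification

## 1. Introduction

Uniform diversification is hard to beat out of sample (DeMiguel et al., 2009), and many investors practice it (Benartzi and Thaler, 2001). Pflug et al. (2012) gave it a rational explanation. For a class of risk functionals, they showed that the worst case over a Kantorovich ball is the nominal risk plus a multiple of a norm of the portfolio. As the ball grows, this penalty drives the optimal portfolio to 1/N.

The explanation rests on the choice of the Kantorovich metric. Its authors support that choice by statistical and stability arguments, and they leave open what happens for the Kullback–Leibler divergence. In this paper we derive the transport form of the ambiguity set from conditions on the investor.

The main condition comes from the behavioral debate. Benartzi and Thaler regard naive diversification as a bias because choices react to the menu of funds on offer. A robust investor is exposed to a similar objection. Listing a new asset, which she does not buy, may change her ambiguity set for the old assets and reverse her choice among them. Section 4 shows that this happens for the intersection of a Kullback–Leibler ball and a Kantorovich ball. Menu consistency rules it out.

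We first review the related literature.

Kantorovich balls are now a standard tool of robust optimization (Mohajerin Esfahani and Kuhn, 2018; Blanchet et al., 2022; Gao and Kleywegt, 2023). They move scenarios. The other standard tool, divergence balls, changes the probabilities of scenarios (Calafiore, 2007; Ben-Tal et al., 2013). The two mechanisms are combined in unbalanced transport (Chizat et al., 2018; Liero et al., 2018) and in the framework of Blanchet et al. (2023). These papers construct distances or ambiguity sets, and do not show that the construction is forced.

Good behavior under projection is known for particular ambiguity sets. See Popescu (2007) for moment sets, and Aolaritei et al. (2025) and Huang et al. (2025) for transport balls. We study the converse: which sets have the projection property?

Existing characterizations use other hypotheses. Strzalecki (2011) axiomatizes Kullback–Leibler multiplier preferences. Matsumoto (2010) and Mu et al. (2021) characterize information divergences through data processing and additivity. Savaré and Sodini (2024) identify unbalanced transport costs as convex envelopes of costs between weighted point masses. We know of no earlier result that derives transport plans from consistency across menus.

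Our main result, Theorem 1, concerns bounded losses. It assumes menu consistency in both arguments of the distance, and three regularity conditions. It says that there is then one list of admissible perturbations, the same for every prior. Each perturbation is a random displacement together with a reweighting, and it may be attached to the prior with any dependence. The behavior of the distance under a change of currency can eliminate either mechanism, and this has opposite consequences for the 1/N rule.

The paper is organized as follows. Section 2 states the decision problem and the axioms. Section 3 proves the characterization and its consequences for portfolios. Section 4 works out examples in which an axiom fails, and Section 5 concludes.

## 2. Investing from a menu under ambiguity

Let $\mathcal P_N$ be the set of Borel probability measures on $\mathbb R^N$ with bounded support. They describe the joint losses of $N$ assets. We write $\mathcal L(X)$ for the law of $X$, $X^P$ for a random vector with law $P$, and $TP$ for the image of $P$ under a map $T$. In particular, $\lambda P=\mathcal L(\lambda X^P)$. The notation $P_n\Rightarrow P$ means weak convergence with all supports in one bounded set.

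All random variables are bounded. A variable is *attached* to $X$ if it is jointly distributed with $X$, and probability spaces are enlarged as needed.

A *distance* is any family of maps $d:\mathcal P_N\times\mathcal P_N\to[0,\infty]$, $N\ge1$. The ambiguity set around the prior $P$ is $\mathcal B_\kappa(P)=\{Q:d(P,Q)\le\kappa\}$, and the investor solves

$$\min_{w\in\mathbb R^N}\ R_\kappa(w):=\sup_{Q\in\mathcal B_\kappa(P)}\mathcal R(\langle X^Q,w\rangle)\qquad\text{s.t. }\langle w,\mathbb 1\rangle=1.\tag{1}$$

Feasible vectors are called portfolios, and $w^u=\mathbb 1/N$ is the uniform one. The risk functional $\mathcal R$ is real valued, law invariant, positively homogeneous and subadditive. It satisfies $\mathcal R(U+t)=\mathcal R(U)+t$ for $t\in\mathbb R$, and

$$|\mathcal R(U)-\mathcal R(V)|\le C\|U-V\|_{L^\infty}.$$

Examples are the Conditional Value-at-Risk $\mathrm{CVaR}_\alpha$, with $C=1$, and the Markowitz functional $\mathbb E(U)+\gamma\sqrt{\mathrm{Var}(U)}$, with $C=1+\gamma$.

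We say that $\tilde P\in\mathcal P_{N+1}$ *extends* $P\in\mathcal P_N$ if its first $N$ coordinates have law $P$.

**(A1) Menu consistency.** For all $P,Q\in\mathcal P_N$:

- (a) if $\tilde P$ extends $P$, then $d(P,Q)=\inf\{d(\tilde P,\tilde Q):\tilde Q\text{ extends }Q\}$;
- (b) if $\tilde Q$ extends $Q$, then $d(P,Q)=\inf\{d(\tilde P,\tilde Q):\tilde P\text{ extends }P\}$.

Part (a) says that the plausible models for the old assets do not depend on the presence of a new one. Part (b) says the same about the priors under which a given model is plausible. For symmetric distances, and hence for all metrics, the two parts coincide.

A *shear of size* $\varepsilon>0$ is a map $x\mapsto x+\varepsilon x_je_i$ with $i\ne j$. It gives asset $i$ a small holding of asset $j$. We call $d$ *regular* if it satisfies the next three conditions.

**(A2) Options.** If $T$ applies a 1-Lipschitz function to one coordinate and leaves the others unchanged, then $d(TP,TQ)\le d(P,Q)$.

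**(A3) Cross-holdings.** For every $N$ and $\kappa<\kappa'<\infty$ there is $\delta>0$ such that, on $\mathcal P_N$, $d(P,Q)\le\kappa$ implies $d(GP,GQ)\le\kappa'$ for all shears $G$ of size at most $\delta$.

**(A4) Closedness.** If $P_n\Rightarrow P$ and $Q_n\Rightarrow Q$, then $d(P,Q)\le\liminf d(P_n,Q_n)$.

Condition (A2) covers adding cash to an asset, scaling it down, shorting it and capping its loss. None of the axioms mentions a coupling of $P$ and $Q$, or a norm on $\mathbb R^N$.

We next describe the distances that will turn out to be the only solutions. A *weight* is a random variable $Z\in[-1,1]$ with $\mathbb E(Z)=0$. For $W$ attached to $Z$, let $\mathcal L^-(W)$ and $\mathcal L^+(W)$ be the laws of $W$ under the densities $1-Z$ and $1+Z$. A *plan* from $P$ to $Q$ is a triple $(X,Y,Z)$ with

$$\mathcal L^-(X)=P,\qquad\mathcal L^+(Y)=Q.$$

Plans are the semi-couplings of Chizat et al. (2018) in probabilistic notation. A plan with $Z=0$ is an ordinary coupling. A plan with $X=Y$ only changes probabilities.

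A *cost* assigns a value $c(\Delta,Z)\in[0,\infty]$ to the joint law of a displacement $\Delta\in\mathbb R^N$, $N\ge1$, and a weight $Z$. It is *admissible* if the following hold.

- **(C1)** $c((\Delta,0),Z)=c(\Delta,Z)$.
- **(C2)** $c(\Delta',Z)\le c(\Delta,Z)$ whenever $|\Delta'_i|\le|\Delta_i|$ almost surely for all $i$.
- **(C3)** For every $N$ and $\kappa<\kappa'<\infty$ there is $\delta>0$ such that $c(\Delta,Z)\le\kappa$ implies $c(G\Delta,Z)\le\kappa'$ for all shears $G$ of size at most $\delta$.
- **(C4)** $c$ is lower semicontinuous with respect to $\Rightarrow$.

## 3. Transport and reweighting as the source of consistent ambiguity

The idea is to list an asset whose losses identify the scenario and are very far apart. The other model has to respond with losses for the same asset, and this response reveals how the scenarios of the two models correspond. The first lemma shows that the response can be made to use exactly the same labels.

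**Lemma 1.** *Assume (A1a), (A2) and (A4), and let $d(P,Q)\le\kappa<\infty$. For every $I\in\{1,\dots,n\}$ attached to $X^P$ there is an $I'\in\{1,\dots,n\}$ attached to $X^Q$ such that*

$$d\big(\mathcal L(X^P,LI),\mathcal L(X^Q,LI')\big)\le\kappa\qquad\text{for all }L>0.\tag{2}$$

*Under (A1b) in place of (A1a), one may prescribe $I'$ and find $I$.*

**Proof.** Let $m\in\mathbb N$. By (A1a) there is $V_m$ attached to $X^Q$ with

$$d\big(\mathcal L(X^P,m^2I),\mathcal L(X^Q,V_m)\big)\le\kappa+1/m.$$

For $j<n$, split $[m^2j,m^2(j+1)]$ into $m$ intervals of length $m$. Choose one of them, $E_j$, whose interior contains $V_m$ with probability at most $1/m$. Put

$$h_m(v)=1+\frac1m\,\mathrm{Leb}\Big((-\infty,v]\cap\bigcup_{j<n}E_j\Big).$$

This function is $(1/m)$-Lipschitz, takes values in $[1,n]$, and satisfies $h_m(m^2j)=j$. Moreover, $h_m(V_m)$ is an integer with probability at least $1-n/m$. For $L\le m$, applying (A2) to $Lh_m$ gives

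$$d\big(\mathcal L(X^P,LI),\mathcal L(X^Q,Lh_m(V_m))\big)\le\kappa+1/m.$$

Along a subsequence that does not depend on $L$, the pair $(X^Q,h_m(V_m))$ converges in law to a pair $(X^Q,I')$ with $I'\in\{1,\dots,n\}$. Now (A4) gives (2). The second statement has the same proof with the arguments of $d$ exchanged. □

Once labels are matched, any function of the label can be added to both models.

**Lemma 2.** *Assume (A1a), (A2) and (A3). Let $\omega$ and $\omega'$ take values in a finite set $F$ and be attached to $X^P$ and $X^Q$, respectively. Suppose that some injective $g:F\to\mathbb R^l$ satisfies*

$$d\big(\mathcal L(X^P,Lg(\omega)),\mathcal L(X^Q,Lg(\omega'))\big)\le\kappa\qquad\text{for all }L>0.\tag{3}$$

*Then for all $k\ge0$, $a:F\to\mathbb R^N$ and $b:F\to\mathbb R^k$,*

$$d\big(\mathcal L(X^P+a(\omega),b(\omega)),\mathcal L(X^Q+a(\omega'),b(\omega'))\big)\le\kappa.$$

**Proof.** We may assume $\kappa<\infty$. Call a vector valued function $g$ on $F$ *free* if it satisfies (3). By (A2), the bound then also holds with a separate scale $L_i>0$ in each coordinate. The following operations preserve freeness.

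1. *Deleting the last coordinate, or appending a zero coordinate.* Deletion is covered by (A1a). To append, extend the first model by the constant $0$, use (A1a), and apply the zero function to the new asset.
2. *Replacing $g_i$ by $h\circ g_i$, for any function $h$.* Given $L$, the map $L_it\mapsto Lh(t)$, $t\in g_i(F)$, is 1-Lipschitz if $L_i$ is large. Extend it to $\mathbb R$ and use (A2).
3. *Replacing $g_i$ by $g_i+g_j$, for $j\ne i$.* Fix $\kappa'>\kappa$ and take $\varepsilon=\delta$ from (A3). Use the scale $L/\varepsilon$ in coordinate $j$ and $L$ elsewhere, where we may assume $\varepsilon\le1$. Apply the shear, and scale coordinate $j$ back to $L$. This proves (3) with the bound $\kappa'$, and $\kappa'>\kappa$ was arbitrary.

Every $b:F\to\mathbb R^k$ is therefore free. Indeed, multiply the coordinates of the given $g$ by constants so that their sum $e$ is injective. Append $k+1$ zeros, accumulate $e$ in the last coordinate, and set all others to zero. Copy $e$ into the first $k$ coordinates, transform these into $b_1,\dots,b_k$, and delete the rest.

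In particular $(b,a)$ is free. Choose $\kappa=\kappa_0<\kappa_1<\dots<\kappa_N=\kappa'$, and let $\varepsilon$ be small enough for (A3) at each of these $N$ steps. Use the scale $1$ for $b$ and $1/\varepsilon$ for $a$. Then $N$ shears add $a_i$ to asset $i$ for $i=1,\dots,N$. Delete the last $N$ coordinates and let $\kappa'\downarrow\kappa$. □

We can now prove the main result. The sufficiency part is the familiar gluing argument. The necessity part extends the two models in turn, in the manner of a back-and-forth argument in model theory.

**Theorem 1.** *A distance $d$ is regular and menu consistent if and only if there is an admissible cost $c$ such that, for all $N$ and all $P,Q\in\mathcal P_N$,*

$$d(P,Q)=\min\{c(Y-X,Z):(X,Y,Z)\text{ is a plan from }P\text{ to }Q\}.\tag{4}$$

*One may take*

$$c(\Delta,Z)=\sup_V\ d\big(\mathcal L^-(0,V),\mathcal L^+(\Delta,V)\big),\tag{5}$$

*where $V$ ranges over the real random variables with finitely many values attached to $(\Delta,Z)$.*

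**Proof.** *Sufficiency.* Let $c$ be admissible, and define $d$ by (4) with an infimum. If $P$ and $Q$ are supported in a cube, then clipping $X$ and $Y$ to that cube gives another plan. By (C2) its cost is no larger. The laws of such triples form a weakly compact set, and the constraints pass to weak limits. Hence (C4) implies that the infimum is attained and that (A4) holds. Transforming an optimal plan gives (A2) from (C2), and (A3) from (C3).

By (C1) and (C2), deleting the last asset from a plan does not increase its cost. Conversely, let $(X,Y,Z)$ be optimal for $(P,Q)$, and let $\tilde P$ extend $P$. Given $(X,Y,Z)$, draw $U$ from a boundedly supported version of the conditional law, under $\tilde P$, of the new asset given $X$. Then $((X,U),(Y,U),Z)$ is a plan of the same cost from $\tilde P$ to an extension of $Q$. This proves (A1a), and (A1b) is proved in the same way.

*Necessity, step 1: every plan gives an upper bound.* Assume (A1)–(A4) and define $c$ by (5). We claim that for all $X\in\mathbb R^N$ and $U\in\mathbb R^k$, $k\ge0$, attached to $(\Delta,Z)$,

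$$d\big(\mathcal L^-(X,U),\mathcal L^+(X+\Delta,U)\big)\le c(\Delta,Z).\tag{6}$$

If $(X,U)$ has finitely many values, number them and let $I$ be the number of the value taken. Choosing $V=LI$ in (5) gives the hypothesis of Lemma 2 for the models $\delta_0$ and $\mathcal L^+(\Delta)$. Its conclusion is (6). The general case follows by rounding $(X,U)$ and using (A4). In particular, $d(P,Q)$ is at most the cost of any plan from $P$ to $Q$.

*Step 2: the cost is admissible.* Taking $X=0$ and $U=(0,V)$ in (6) gives "$\le$" in (C1). Applying (6) to the displacement $(\Delta,0)$, with $X=(0,V)$ and $k=0$, gives "$\ge$". Property (C3) is (A3) in dimension $N+1$.

For (C4), realize $(\Delta_n,Z_n)\to(\Delta,Z)$ almost surely by Skorokhod's theorem. Attach any given $V$ to the limit, use the same $V$ for each $n$, and apply (A4).

For (C2), write $\Delta'_i=S_i\Delta_i$ with $|S_i|\le1$, and choose $M>0$ with $|\Delta_i|\le M$. Fix $V$ as in (5). Suppose first that $S=s(I)$ for a label $I\in\{1,\dots,n\}$. The functions

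$$\varphi_i(4Mj+t)=s_i(j)\,t,\qquad|t|\le M,\quad j=1,\dots,n,$$

extend to 1-Lipschitz functions on $\mathbb R$. Apply them to (6) with $X=4MI\,\mathbb 1$ and $U=V$. By (A2),

$$d\big(\mathcal L^-(0,V),\mathcal L^+(\Delta',V)\big)\le c(\Delta,Z).$$

Rounding $S$ and using (A4) extends this to general $S$. The supremum over $V$ gives (C2).

*Step 3: some plan attains the bound.* Let $\kappa=d(P,Q)$. By step 1 we may assume $\kappa<\infty$. Let $H$ be a cube containing both supports, and fix $n$.

Attach to $X^P$ a finite label $I$, each value of which has probability at most $1/n$, such that $\|X^P-x_n(I)\|_\infty\le1/n$ for some function $x_n$ with values in $H$. A grid cell containing $X^P$, combined with an independent uniform variable on $\{1,\dots,n\}$, provides such a label. Lemma 1 gives a response $I'$.

In the same way, attach to $(X^Q,I')$ a finite label $J'$ with atoms at most $1/n$ and $\|X^Q-y_n(J')\|_\infty\le1/n$, where $y_n$ has values in $H$. For $m\in\mathbb N$, apply the second statement of Lemma 1 to the models $\mathcal L(X^P,mI)$ and $\mathcal L(X^Q,mI')$. Together with (A2), it gives $J_m$ attached to $(X^P,I)$ such that

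$$d\big(\mathcal L(X^P,LI,LJ_m),\mathcal L(X^Q,LI',LJ')\big)\le\kappa\qquad\text{for }L\le m.$$

Let $(X^P,I,J)$ be a subsequential limit in law of $(X^P,I,J_m)$. By (A4), the labels $\omega=(I,J)$ and $\omega'=(I',J')$ satisfy the hypothesis of Lemma 2.

Let $\gamma^-$ and $\gamma^+$ be the laws of $\omega$ and $\omega'$ on the finite set $F_n$ of label pairs. Equip $F_n$ with the probability $\mu_n=(\gamma^-+\gamma^+)/2$, whose atoms are at most $1/n$. On this space define

$$X_n(i,j)=x_n(i),\qquad Y_n(i,j)=y_n(j),\qquad Z_n=\frac{\gamma^+-\gamma^-}{\gamma^++\gamma^-},$$

with $0/0=0$. Then $\gamma^\pm=(1\pm Z_n)\mu_n$. Pass to a subsequence along which $(X_n,Y_n,Z_n)$ converges in law to some $(X,Y,Z)$. Since $\mathcal L^-(X_n)=\mathcal L(x_n(I))\Rightarrow P$ and $\mathcal L^+(Y_n)=\mathcal L(y_n(J'))\Rightarrow Q$, the limit is a plan from $P$ to $Q$.

Let $V$ have finitely many values and be attached to $(Y-X,Z)$. By Lemma 3 in the Appendix, there are functions $V_n$ on $F_n$ with

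$$\mathcal L(Y_n-X_n,Z_n,V_n)\Rightarrow\mathcal L(Y-X,Z,V).$$

Lemma 2 with $a=-X_n$ and $b=V_n$ yields

$$d\big(\mathcal L(X^P-x_n(I),V_n(\omega)),\ \mathcal L(X^Q-x_n(I'),V_n(\omega'))\big)\le\kappa.$$

Up to displacements of size $1/n$, these two laws are $\mathcal L^-(0,V_n)$ and $\mathcal L^+(Y_n-X_n,V_n)$. They therefore converge to $\mathcal L^-(0,V)$ and $\mathcal L^+(Y-X,V)$. By (A4) and (5), $c(Y-X,Z)\le\kappa$. □

The usual transport and divergence distances are all of the form (4).

**Example 1 (Kantorovich metrics).** Let $c(\Delta,Z)=(\mathbb E\|\Delta\|_p^p)^{1/p}$ if $Z=0$, and $c=\infty$ otherwise. Then (4) is the Kantorovich metric $d_p$.

**Example 2 (Divergences).** Let $\phi\ge0$ be convex and lower semicontinuous with $\phi(1)=0$. If $\Delta=0$, let

$$c(\Delta,Z)=\mathbb E\Big[(1-Z)\,\phi\Big(\frac{1+Z}{1-Z}\Big)\Big],$$

with the integrand defined by its limit at $Z=1$. Otherwise let $c=\infty$. By Jensen's inequality, (4) is the $\phi$-divergence of $Q$ from $P$.

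**Example 3 (Both mechanisms).** The cost $2-2\,\mathbb E[\sqrt{1-Z^2}\cos\min(\|\Delta\|_2,\pi/2)]$ gives the squared Hellinger–Kantorovich distance of Chizat et al. (2018) and Liero et al. (2018).

A change of currency separates the two mechanisms. We call $d$

- *definite* if $d(P,Q)=0$ holds exactly when $P=Q$;
- *homogeneous* if $d(\lambda P,\lambda Q)=\lambda\,d(P,Q)$ for all $\lambda>0$;
- *unit free* if $d(\lambda P,\lambda Q)=d(P,Q)$ for all $\lambda>0$.

**Proposition 1.** *Let $d$ be regular and menu consistent.*

1. *If $d$ is definite and homogeneous, then*
$$d(P,Q)=\min\{d(\delta_0,\mathcal L(Y-X)):\mathcal L(X)=P,\ \mathcal L(Y)=Q\}.\tag{7}$$
*In particular, $d_p$ is the only such distance with $d(\delta_0,Q)=(\int\|x\|_p^p\,dQ)^{1/p}$ for all $Q$.*
2. *If $d$ is unit free, then it is an information divergence: $d(TP,TQ)\le d(P,Q)$ for every Borel map $T:\mathbb R^N\to\mathbb R^k$ that is bounded on bounded sets.*

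**Proof.** Let $c$ be given by (5).

1. Suppose that $Z$ is not almost surely zero, and put $X=1_{\{Z>0\}}e_1$. Then $\mathcal L^-(X)\ne\mathcal L^+(X)$. By (C2) and (6), for every $\lambda>0$,
$$c(\Delta,Z)\ge c(0,Z)\ge\lambda\,d(\mathcal L^-(X),\mathcal L^+(X)).$$
Hence $c(\Delta,Z)=\infty$, and the minimum in (4) may be restricted to couplings. Taking $P=\delta_0$ shows that $c(\Delta,0)=d(\delta_0,\mathcal L(\Delta))$.

2. By (5), $c(\lambda\Delta,Z)=c(\Delta,Z)$. Let $(X,Y,Z)$ be an optimal plan, with cost $\kappa<\infty$, and let $\kappa'>\kappa$. Put $\Delta=Y-X$ and $\Delta'=T(Y)-T(X)$, padded with zeros to a common dimension.

   For real random variables $U,V$, the events $\{U+\varepsilon V=0,\ (U,V)\ne0\}$ are disjoint for distinct $\varepsilon$. All but countably many of them are therefore null. Using small shears that avoid the exceptional sizes, add every other coordinate of $\Delta$ to the first, and then the first to every other. The result $\tilde\Delta$ satisfies $c(\tilde\Delta,Z)\le\kappa'$, and almost surely all its coordinates are nonzero on $\{\Delta\ne0\}$.

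   Let $\Delta^\lambda_i$ be $\Delta'_i$ clipped to $[-\lambda|\tilde\Delta_i|,\lambda|\tilde\Delta_i|]$. Then $c(\Delta^\lambda,Z)\le\kappa'$ by (C2). Since $\Delta'$ vanishes on $\{\Delta=0\}$, we have $\Delta^\lambda\to\Delta'$ as $\lambda\to\infty$. By (C4), the plan $(T(X),T(Y),Z)$ costs at most $\kappa'$. □

Distances of the form (7) are minimal distances in the sense of Zolotarev (see Rachev, 1991). There the form is a definition, while here it is a conclusion. It says that the ambiguity set around any prior is determined by the ambiguity set around the sure loss zero.

We now return to problem (1). Call $d$ *anonymous* if it is invariant under permutations of the assets, and define the *ambiguity premium*

$$\psi_\kappa(w)=\sup_{Q\in\mathcal B_\kappa(\delta_0)}\mathcal R(\langle X^Q,w\rangle).$$

The first two statements below use only part (a) of menu consistency.

**Proposition 2.** *Let $d$ be regular, definite and anonymous, and let it satisfy (A1a). Let $N\ge2$, $\kappa>0$, and let $P$ be supported in $[-M,M]^N$.*

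1. *The uniform portfolio minimizes $\psi_\kappa$ among all portfolios, and*
$$\psi_\kappa(w)-CM\|w\|_1\le R_\kappa(w)\le\psi_\kappa(w)+CM\|w\|_1.\tag{8}$$
*If $CM\le\psi_\kappa(w^u)<\infty$, then $w^u$ solves (1) up to an error of at most $2CM$.*
2. *Let $d$ also be homogeneous, and let $\psi=\psi_1$ satisfy $0<\psi(w^u)<\infty$. Then $\psi$ is a norm, and (1) has solutions for large $\kappa$. These converge to $w^u$ as $\kappa\to\infty$, for every prior, if and only if $\psi$ is not constant on any neighborhood of $w^u$ in the set of portfolios.*
3. *If $d$ is homogeneous and also satisfies (A1b), then for $\mathcal R=\mathrm{CVaR}_\alpha$,*
$$R_\kappa(w)=\mathrm{CVaR}_\alpha(\langle X^P,w\rangle)+\kappa\,\psi(w).\tag{9}$$

**Proof.** 1. The function $\psi_\kappa$ is nonnegative and sublinear. It is invariant under sign changes by (A2), and under permutations by anonymity. Averaging $(|w_1|,\dots,|w_N|)$ over permutations, and writing $w/\|w\|_\infty$ as a convex combination of sign vectors, we obtain for $w\ne0$

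$$\|w\|_1\,\psi_\kappa(w^u)\le\psi_\kappa(w)\le N\|w\|_\infty\,\psi_\kappa(w^u).\tag{10}$$

Portfolios satisfy $\|w\|_1\ge1$, so $w^u$ is a minimizer.

Let $H=[-M,M]^N$. Suppose that $d(P',Q)\le\kappa$ and that $S\in H$ is attached to $X^{P'}$. We claim that there is $S'\in H$ attached to $X^Q$ with

$$d\big(\mathcal L(X^{P'}+S),\mathcal L(X^Q+S')\big)\le\kappa.$$

If $S$ has finitely many values, this follows from Lemmas 1 and 2. In general, round $S$ within $H$, pass to a convergent subsequence, and use (A4).

Adding $S'$ changes the risk of $w$ by at most $CM\|w\|_1$. The choice $P'=P$, $S=-X^P$ thus gives the upper bound in (8). The choice $P'=\delta_0$, $S=X^P$ gives the lower bound. If $\psi_\kappa(w^u)\ge CM$, then (8) and (10) show that every portfolio has $R_\kappa(w)\ge\psi_\kappa(w^u)-CM$. On the other hand, $R_\kappa(w^u)\le\psi_\kappa(w^u)+CM$.

2. Here $\psi_\kappa=\kappa\psi$, and $\psi$ is a norm by (10). For $\kappa\psi(w^u)>CM$, the function $R_\kappa$ is convex, finite and coercive, so solutions $w_\kappa$ exist. By (8) and (10),

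$$\frac{\psi(w_\kappa)}{\psi(w^u)}\le\frac{\kappa\psi(w^u)+CM}{\kappa\psi(w^u)-CM}.$$

The solutions are therefore bounded as $\kappa\to\infty$, and their limit points minimize $\psi$. If $w^u$ is the only minimizer, they converge to it.

Otherwise let $w\ne w^u$ be another minimizer. The permutations of $w-w^u$ span $\mathbb 1^\perp$ and average to zero. The convex set of minimizers thus contains a relatively open neighborhood of $w^u$, on which $\psi$ is constant. For $P=\delta_{e_1}$, the translation invariance contained in (A2) gives $R_\kappa(w)=w_1+\kappa\psi(w)$. No point of that neighborhood minimizes this function, so convergence fails.

3. By (7), $\mathcal B_\kappa(P)$ consists of the laws of $X^P+\Delta$, where $\mathcal L(\Delta)\in\mathcal B_\kappa(\delta_0)$ and the dependence is arbitrary. Subadditivity gives "$\le$" in (9). For "$\ge$", attach $\Delta$ so that $\langle X^P,w\rangle$ and $\langle\Delta,w\rangle$ are comonotone. The Conditional Value-at-Risk is additive on such pairs. □

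For $d=d_1$, formula (9) is the identity of Pflug et al. (2012), with $\psi(w)=\|w\|_\infty/(1-\alpha)$. Unit free distances behave differently, for an elementary reason.

**Proposition 3.** *Let $d$ be regular, menu consistent and unit free. Suppose that for some prior $P$ the solutions of (1) converge to $w^*$ as $\kappa\to\infty$. Then every portfolio $w^0$ is the limit of the solutions for some prior.*

**Proof.** Define $A$ by $A^\top=\mathrm{Id}+(w^*-w^0)\mathbb 1^\top$. This matrix is invertible, and $A^\top$ maps the set of portfolios onto itself with $A^\top w^0=w^*$. Applying Proposition 1 to $A$ and $A^{-1}$ gives $\mathcal B_\kappa(AP)=A\mathcal B_\kappa(P)$. Hence $w$ is optimal for the prior $AP$ if and only if $A^\top w$ is optimal for $P$. The limit for $AP$ is therefore $w^0$. □

In particular, the convergence theorem of Pflug et al. (2012) does not extend to Kullback–Leibler ambiguity.

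## 4. Numerical examples

The following examples can be checked by hand. They show that menu consistency is a real restriction, even for distances built from consistent ones.

### 4.1. A choice reversal

Let $d(P,Q)$ be the maximum of $d_1(P,Q)$ and the Kullback–Leibler divergence of $Q$ from $P$. This distance is regular. Consider a long-only investor who minimizes the worst case expected loss, with $\kappa=1$.

Under her prior, asset 1 loses $0$ or $1$ with equal probability, and asset 2 surely loses $0.6$. A model of finite divergence is described by the probability $q$ that asset 1 loses $1$. Its divergence is at most $\log2$ and its Kantorovich distance is $|q-1/2|$, so every $q$ is plausible. The worst case losses are $1$ and $0.6$, and she buys asset 2.

Now list a third asset, which loses 19 times as much as asset 1. The Kantorovich distance becomes $20|q-1/2|$, which forces $q\le0.55$. The worst case losses are $0.55$, $0.6$ and $10.45$. She does not buy the new asset, but moves all her wealth to asset 1.

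### 4.2. A sum of two transport metrics

Let $W_1$ and $W_\infty$ be the Kantorovich metrics of orders $1$ and $\infty$ for the Euclidean norm. Then $d=W_1+W_\infty$ is a regular, homogeneous metric. In the plane, take

$$P=\tfrac12(\delta_0+\delta_{e_1}),\qquad Q=\tfrac12(\delta_0+\delta_{e_2}).$$

A coupling is determined by the mass $t/2$ that stays at the origin, where $t\in[0,1]$. Its mean displacement is $1-t+t/\sqrt2$. Its largest displacement is $1$ if $t=0$ and $\sqrt2$ otherwise.

Hence $d(P,Q)=1+1/\sqrt2\approx1.71$, while the right hand side of (7) equals $2$. By Proposition 1, $d$ is not menu consistent. Consistency requires a single coupling to serve both terms.

### 4.3. The role of the other conditions

Condition (A1b) cannot be omitted from Theorem 1. Let $d(P,Q)$ be the infimum over couplings of

$$\operatorname{ess\,sup}\ \mathbb E\big(\|Y-X\|_2^2\mid X\big)^{1/2}.$$

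Gluing and the tower property give (A1a), (A2) and (A3). Condition (A4) holds because a bound $\kappa$ is expressed by the closed constraints $\mathbb E[(\|Y-X\|_2^2-\kappa^2)h(X)]\le0$ for continuous $h\ge0$. The distance is definite and homogeneous, so a representation (4) with an admissible cost would give $d=d_2$ by Proposition 1. However, $d(P,\delta_0)=\operatorname{ess\,sup}\|X^P\|_2$.

Nor can (A3) be omitted. The sum of the distances $d_1$ between corresponding one-dimensional marginals satisfies (A1), (A2) and (A4). Let $\xi$ be a fair sign. The models $\mathcal L(L\xi,L\xi)$ and $\mathcal L(L\xi,-L\xi)$ are at distance $0$. After a shear of size $\varepsilon\le1$ they are at distance $2\varepsilon L$, which is unbounded in $L$.

## 5. Conclusion

We characterized the regular, menu consistent distances between bounded loss distributions. Each of them is the minimal cost of displacing and reweighting scenarios, and the cost does not depend on the prior. This bears on two questions.

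1. It explains the place of transport and divergence balls in robust optimization. Among regular distances, displacement and reweighting are the only mechanisms compatible with menu consistency. They have to be combined within one plan, and intersecting two consistent balls may destroy consistency.
2. It shows that the rational explanation of the 1/N rule does not depend on postulating the Kantorovich metric. For definite, homogeneous distances, the transport form and the penalty formula for the Conditional Value-at-Risk follow from the axioms. With anonymity and a finite, positive premium that is not locally constant, so does convergence to 1/N.

The axioms do not select a particular cost or exponent $p$. Condition (A2) also implies translation invariance, so costs that depend on the level of the losses are not covered. Such costs, and multistage decisions, are natural subjects for further research.

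## Appendix A. Attaching random variables on fine probability spaces

The following lemma is an approximate form of the purification principle of Dvoretzky et al. (1951).

**Lemma 3.** *Let $(F_n,\mu_n)$ be finite probability spaces whose largest atoms $\eta_n$ tend to zero. Let $W_n$ be random vectors on $F_n$ with $\mathcal L(W_n)\Rightarrow\mathcal L(W)$. Let $V$ be attached to $W$ and take values in a finite set $E\subset\mathbb R$. Then there are functions $V_n:F_n\to E$ with $\mathcal L(W_n,V_n)\Rightarrow\mathcal L(W,V)$.*

**Proof.** By Skorokhod's theorem, realize copies $\tilde W_n$ of $W_n$ that converge almost surely to $W$, and attach $V$ to $W$. Then $\mathcal L(\tilde W_n,V)\Rightarrow\mathcal L(W,V)$.

For each $f\in F_n$ of positive mass, draw $V_n(f)$ independently from the conditional law of $V$ given $\tilde W_n=W_n(f)$. Define $V_n$ arbitrarily on the remaining points. For continuous $h$ with $|h|\le1$, the error

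$$D_n(h)=\sum_f\mu_n(f)\,h(W_n(f),V_n(f))-\mathbb E\,h(\tilde W_n,V)$$

has mean zero and variance at most $\sum_f\mu_n(f)^2\le\eta_n$.

Take a compact set that supports all the joint laws involved, and let $(h_k)$ be dense in the unit ball of the continuous functions on it. Some outcome of the draws satisfies $\sum_{k\ge1}2^{-k}D_n(h_k)^2\le\eta_n$. Fix such an outcome for each $n$. Then $D_n(h_k)\to0$ for every $k$, which proves the claim. □
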